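# Multiscale acceleration of pointwise-constrained quadratic optimization: near-optimal cost without strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex quadratic plus a coordinatewise convex term, such as bound constraints or an $\ell_1$ penalty, on a $d$-dimensional grid with spacing $h$ and $N$ cells. The Hessian may be singular. We assume that products with the aggregated Hessian become cheaper by a factor $2^\gamma$ at each dyadic coarsening, with $\gamma\ge1$. We construct a multiscale method that satisfies the $O(1/k^2)$ bound of accelerated proximal gradient, with the $L^2$ distance to the solution replaced by $h$ times the $H^1$ distance. Its arithmetic cost is that of $k$ fine-scale iterations, up to logarithmic factors and, when $\gamma=1$, a factor $N^{o(1)}$. A Lipschitz solution therefore reduces the iteration bound by a factor of order $1/h$, and objective accuracy $O(h^2)$ is reached with $k=O(1)$. For deterministic methods that access the Hessian through products, the cost is optimal up to the same factors when $k\le N$. In that model, every single-scale method and every one-way coarse-to-fine method is polynomially more expensive in the worst case.

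**Key words.** multilevel optimization, proximal methods, ill-posed problems, oracle complexity

**AMS subject classifications.** 65K10, 65N55, 90C25, 90C60

## 1. Introduction

Deblurring, tomography and density recovery lead to optimization problems whose unknowns are the values of a function on a grid. Divide $[0,1]^d$ into $N=h^{-d}\ge16$ cells, where $1/h$ is a power of two, and attach a vector $x[i]\in\mathbb R^n$ to each cell. We consider

$$
\min_x\ F(x)=\mathcal L(x)+R(x),\qquad R(x)=\frac1N\sum_j r_j(x_j), \tag{P}
$$

where $\mathcal L$ is smooth and convex, and $j$ runs over the scalar entries of $x$. The convex functions $r_j$ encode pointwise constraints and penalties. We use $\langle x,y\rangle=N^{-1}\sum_i x[i]\cdot y[i]$, its norm $\|\cdot\|$, and

$$
[y]^2=\frac1N\sum_{i\sim i'}\big|y[i]-y[i']\big|^2,\qquad \|y\|_{H^1}^2=\|y\|^2+h^{-2}[y]^2,
$$

where the sum is over pairs of cells that share a face.

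If $\nabla\mathcal L$ is $\Lambda$-Lipschitz, then $k$ steps of the accelerated proximal gradient method FISTA [4] give

$$
F(x)-F(x^*)\le 2\Lambda\|x^*-x^0\|^2/k^2 . \tag{1.1}
$$

This bound gains nothing from continuity of the solution. Richardson, Marusenko and Friedlander [18] ask when a Lipschitz solution makes a hierarchy of grids provably cheaper than the finest grid alone. Their answer assumes an inner solver that converges linearly at a common rate on all grids, and the schedules they analyze save a bounded factor. For ill-posed problems, such a rate is generally unavailable.

This paper shows that, for quadratic $\mathcal L$ with cheap coarse products, regularity of the solution suffices for a polynomial saving. At nearly the cost of $k$ fine-scale steps, we obtain

$$
F(x)-F(y)\le \Lambda h^2\|y-x^0\|_{H^1}^2/k^2\qquad\text{for every }y. \tag{1.2}
$$

Since $h^2\|y\|_{H^1}^2\le(4d+1)\|y\|^2$, this is never worse than (1.1) by more than a constant. When $x^*-x^0$ samples a fixed Lipschitz function, it is smaller by a factor of order $h^2$.

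### 1.1. Contributions

The upper bounds use assumptions (A1)–(A3) of Section 2.1.

- *Coarse constraints* (Section 2). A coordinatewise convex term is transferred to a coarser grid by averaging its proximal map. After compression, a coarse problem can be handled without revisiting the finest grid.

- *Error and cost bound* (Section 3). Theorem 3.3 proves (1.2), counting all arithmetic. It covers convex quadratics, and smooth terms whose curvature is comparable to a fixed semidefinite matrix. It needs no strong convexity, error bound or condition on the active set.

- *Consequences* (Section 4). Objectives that are smooth and strongly convex in $H^1$ admit an almost-linear-time update with contraction factor $1/2$ on every grid. Linear programs with Lipschitz primal–dual solutions gain the factor $h$ in their residual bound.

- *Lower bounds* (Section 5). For deterministic methods based on Hessian products, the cost is nearly optimal. For $d=\gamma=1$, accuracy of order $h^2$ costs $N^{3/2-o(1)}$ or more on a single scale, and $N^{4/3-o(1)}$ or more in one coarse-to-fine pass. Our method costs $N^{1+o(1)}$.

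**Remark 1.1 (Scope).** The parameters $d,n,\gamma$ are fixed, and constants may depend on them. Costs count operations in exact real arithmetic, including square roots. The term $R$ must be separable over scalar entries; Remark 4.3 reduces least squares over the simplex to this case. We have not optimized constants and make no claim about running times in practice.

### 1.2. Related work

The method of [18] visits each grid once, as does cascadic multigrid for elliptic equations [6] and variational inequalities [5]. Multigrid methods for obstacle problems also return to coarse grids [9, 21]. These multigrid analyses rely on ellipticity.

A second line of work adds coarse corrections to projected, proximal or primal–dual iterations [1, 10, 11, 12, 13]. Large gains are observed experimentally. To our knowledge, the worst-case bounds proved for these methods on problems without strong convexity do not improve on the single-scale ones. Recent cost analyses treat two-fidelity warm starts [2] and hierarchies of gradient oracles with uniformly decaying bias [17]. Our coarse Hessians need not approximate the fine Hessian in norm.

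The closest technique is that of Chen, Peng and Wang [7], who minimize a graph Laplacian quadratic under bound constraints in near-linear time. We take from them the combination of recursive acceleration with compression of scalar convex functions on a geometric grid. Their recursion uses graph sparsifiers and vertex elimination, which require a Laplacian. Ours uses aggregation and a multiscale proximal term, and applies to any positive semidefinite matrix.

Recursive acceleration for linear systems goes back to algebraic multilevel iteration [3]; see also [20]. The coarse term in Lemma 2.3 is a proximal composition in the sense of Combettes [8]. Lemma 3.1 is a relative-error version of standard estimates [16, 19]. The lower bounds adapt the resisting-oracle construction of [15, 16].

## 2. The multiscale optimization method

### 2.1. Motivating example and assumptions

Consider recovering a nonnegative image from blurred values or line integrals:

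$$
\min_{x\ge0}\ \tfrac12|Ax-y|^2 .
$$

The Hessian $Q=A^*A$ is typically singular or nearly so. However, it is cheaper to apply to an image that is constant on large cells. The following assumptions describe this situation.

For dyadic $H\in[h,1]$, let $V^H$ be the space of vectors that are constant on the cells of side $H$. Let $P^H$ be the orthogonal projection onto $V^H$, which takes cell averages.

**(A1) Curvature.** A self-adjoint $Q$ with $0\preceq Q\preceq\Lambda I$ and a number $\mu\in(0,1]$ are given such that, for all $x,z$,

$$
\tfrac\mu2\langle Qz,z\rangle\le \mathcal L(x+z)-\mathcal L(x)-\langle\nabla\mathcal L(x),z\rangle\le\tfrac12\langle Qz,z\rangle .
$$

Every convex quadratic satisfies this with $\mu=1$.

**(A2) Pointwise terms.** Each $r_j:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. Its values and proximal maps can be evaluated at unit cost.

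**(A3) Cost.** One evaluation of $\nabla\mathcal L$ costs at most $G$. For some $\gamma\ge1$, computing $P^HQv$ for $v\in V^H$ costs at most $G(h/H)^\gamma$, and this number is at least $H^{-d}$.

The cost model of [18], with exponent $p$, corresponds to $\gamma=dp$. In the examples below, the aggregated matrices are formed once by summation, in $O(G)$ operations.

| Operator $Q$ | $G$ | $\gamma$ |
|---|---|---|
| stencil of bounded width | $O(N)$ | $d$ |
| convolution | $O(N\log N)$ | $d$ |
| $A^*A$, with $m$ dense measurements | $O(mN)$ | $d$ |
| $A^*A$, with $m$ line integrals | $O(m/h+N)$ | $1$ |
| dense matrix | $O(N^2)$ | $2d$ |

By scaling and translating, we assume $\Lambda=1$ and $x^0=0$ while constructing the method. The *gap* of a point is its objective value minus the minimum.

### 2.2. Coarsening the curvature

Fix a power of two $\rho\ge2$, to be chosen in Theorem 3.2, and put

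$$
\alpha=(1+\gamma)/2,\qquad\theta=\rho^{-2\alpha}.
$$

Scale $s$ has spacing $h_s=\min\{\rho^{s-1}h,1\}$ and $N_s=h_s^{-d}$ cells. Thus $s=1$ is the finest scale. The coarsest scale $S$ is the first with $h_S=1$. Write $V_s=V^{h_s}$, $P_s=P^{h_s}$ and $D_s=P_s-P_{s+1}$, with $P_{S+1}=0$. On $V_s$ define

$$
W_s=\sum_{r=s}^S\theta^{\,r-s+1}D_r,\qquad B_s=P_sQP_s+W_s,\qquad M_s=3(B_{s+1}+D_s),
$$

with $B_{S+1}=0$. Setting $\lambda=\theta^S$, we have $\lambda I\preceq W_s\preceq B_s\preceq2I$ on $V_s$.

The term $W_s$ is large enough to make consecutive scales comparable, yet small on regular vectors.

**Lemma 2.1 (Comparison of Scales).** *On $V_s$ we have $\frac\theta9M_s\preceq B_s\preceq M_s$. Moreover,*

$$
\langle W_1y,y\rangle\le C_0h^2\|y\|_{H^1}^2,\qquad C_0=\sum_{r=0}^{S-1}\rho^{-2(\alpha-1)r}.
$$

*Proof.* See Appendix A.1. ∎

Every problem solved at scale $s$ has the form

$$
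\min_{x\in V_s}\ F_s(x)=\tfrac12\langle B_sx,x\rangle-\langle b,x\rangle+R(x). \tag{P$_s$}
$$

Here $R(x)=N_s^{-1}\sum_jr_j(x_j)$ is closed, proper, convex and separable over the $nN_s$ entries at that scale. Both $b$ and $R$ change from call to call.

### 2.3. Transferring constraints across scales

The transfer has two stages: compress the scalar functions, then average their proximal maps.

Given $x\in\operatorname{dom}R$, take one proximal gradient step for $(\mathrm P_s)$:

$$
z=\operatorname{prox}_{R/2}\big(x-\tfrac12(B_sx-b)\big),\qquad
\xi=2(x-z)-(B_sx-b),\qquad e=B_sz-b+\xi .
$$

Then $\xi\in\partial R(z)$, so $z$ is optimal if $e=0$. Otherwise set

$$
f_j(t)=r_j(z_j+t)-r_j(z_j)-\xi_jt,\qquad
\delta=\frac{\lambda\|e\|}{24\sqrt n},\qquad
J=\Big\lceil\log_2\frac{48\sqrt{nN}}{\lambda^2}\Big\rceil .
$$

Among the points $0,\pm\delta,\pm2\delta,\dots,\pm2^J\delta$, keep those at which $f_j$ is finite. Let $\tilde f_j$ interpolate $f_j$ linearly between them, and let it be $+\infty$ outside their convex hull. The *compressed problem* minimizes

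$$
\tilde\Psi(w)=\tfrac12\langle B_sw,w\rangle+\langle e,w\rangle+\tilde R(w),\qquad
\tilde R(w)=N_s^{-1}\sum_j\tilde f_j(w_j).
$$

**Lemma 2.2 (Compression).** *If $\tilde\Psi(w)\le\frac12\min\tilde\Psi$, then the gap of $z+w$ in $(\mathrm P_s)$ is at most $\frac34$ of the gap of $x$.*

*Proof.* See Appendix A.2. ∎

For $s<S$ and $g\in V_s$, define a function on $V_{s+1}$ by

$$
\overline R(u)=\min\Big\{\tfrac12\|w-u\|^2-\langle g,w\rangle+\tfrac13\tilde R(w)\ \Big|\ w\in V_s,\ P_{s+1}w=u\Big\}. \tag{2.1}
$$

We call the minimizer $w$ the *lift* of $u$.

**Lemma 2.3 (Coarse Constraint).** *The function $\overline R$ is closed, proper, convex and separable, and*

$$
\operatorname{prox}_{\overline R}(v)=P_{s+1}\operatorname{prox}_{\tilde R/3}(v+g),\qquad v\in V_{s+1}.
$$

*A representation of $\overline R$ can be built in $O(N_sJ\log\rho)$ operations. From it, a proximal step, a compression or a lift takes $O(N_sJ)$ operations.*

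*Proof.* See Appendix A.3. ∎

### 2.4. The multiscale algorithms

The same accelerated iteration is used at every scale. For an objective $\phi+R$ with $\phi$ differentiable, and a positive definite operator $M$, write $\|z\|_M^2=\langle Mz,z\rangle$ and

$$
m_y(z)=\phi(y)+\langle\nabla\phi(y),z-y\rangle+\tfrac12\|z-y\|_M^2+R(z).
$$

**Algorithm 1 (Acceleration).** Input: $M$, $\tau\in(0,1]$ and $x\in\operatorname{dom}R$. Set $v=x$, repeat the following steps $\lceil3/\tau\rceil$ times, and return $x$.

1. Set $y=(x+\tau v)/(1+\tau)$.
2. Find $x^+$ with $m_y(x^+)-\min m_y\le\frac{\tau^2}{48}\big(m_y(x)-\min m_y\big)$.
3. Set $v\leftarrow x+(x^+-x)/\tau$, and then $x\leftarrow x^+$.

Apply this to $\tilde\Psi$ with $M=M_s$. With $g=\frac13\big((M_s-B_s)y-e\big)$ and $u=P_{s+1}w$, the model satisfies

$$
\tfrac13m_y(w)=\tfrac12\langle B_{s+1}u,u\rangle+\tfrac12\|w-u\|^2-\langle g,w\rangle+\tfrac13\tilde R(w)+\text{const}. \tag{2.2}
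$$

Minimizing over $w$ with $u$ fixed leaves the problem

$$
\min_{u\in V_{s+1}}\ \tfrac12\langle B_{s+1}u,u\rangle+\overline R(u), \tag{2.3}
$$

which has the form $(\mathrm P_{s+1})$. Put $T(\tau)=\lceil\log_{4/3}(48/\tau^2)\rceil$.

**Algorithm 2 (Cycle at scale $s$).** Input: a problem $(\mathrm P_s)$ and $x\in\operatorname{dom}R$.

1. Compute $z$ and $e$. If $e=0$, return $z$. Otherwise form $\tilde\Psi$.
2. Run Algorithm 1 on $\tilde\Psi$ from $w=0$, with $M=M_s$ and $\tau=\sqrt\theta/3$. Carry out its step 2 as follows.
   - If $s=S$, take the exact minimizer $\operatorname{prox}_{\tilde R/3}(g)$.
   - If $s<S$, apply $T(\tau)$ cycles at scale $s+1$ to (2.3), starting from $P_{s+1}w$ for the current iterate $w$. Lift the result.
3. Return $z+w$.

**Algorithm 3 (The multiscale method).** Input: an integer $k\ge\mu^{-1/2}$.

1. Set $K=\lceil k\sqrt{C_0}\rceil$ and $F^K(x)=F(x)+\langle W_1x,x\rangle/(2K^2)$.
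2. Take one proximal gradient step for $F^K$ from $0$, with stepsize $1/2$.
3. Run Algorithm 1 on $F^K$ a total of $\lceil\log_2(2K^2/\lambda)\rceil$ times in succession, with $M=B_1$ and $\tau=1/K$. Each model has the form $(\mathrm P_1)$. Treat it with $T(\tau)$ cycles at scale $1$, starting from the current iterate.

## 3. Convergence to the fine-scale solution

We first bound the progress of Algorithm 1. Induction over the scales then gives a contraction for the cycle, and the main theorem follows from that contraction.

**Lemma 3.1 (Inexact Acceleration).** *Let $R$ be closed, proper and convex. Suppose that, for all $y,z$,*

$$
\tfrac{\tau^2}2\|z-y\|_M^2\le\phi(z)-\phi(y)-\langle\nabla\phi(y),z-y\rangle\le\tfrac12\|z-y\|_M^2 .
$$

*Then Algorithm 1 at least halves the gap of $\phi+R$.*

*Proof.* See Appendix A.4. ∎

The overhead of the hierarchy is measured by

$$
\chi=\begin{cases}\log N,&\gamma>1,\\ \exp\big(C\sqrt{\log N\log\log N}\big),&\gamma=1,\end{cases}
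$$

where $C$ is a sufficiently large constant.

**Theorem 3.2 (Cycle Contraction and Cost).** *Under (A1)–(A3), one cycle multiplies the gap of $(\mathrm P_s)$ by at most $3/4$. There is a choice of $\rho$, depending only on $\gamma$ and $N$, for which $\log(1/\lambda)=O(\log N)$ and a cycle at scale $1$ costs $O(G\chi)$.*

*Proof.* See Appendix A.5. ∎

**Theorem 3.3 (Multiscale Error Bound).** *Assume (A1)–(A3). For every starting point $x^0$ and every integer $k\ge\mu^{-1/2}$, Algorithm 3 returns $x\in\operatorname{dom}R$ such that*

$$
F(x)\le F(y)+\frac{\Lambda h^2\,\|y-x^0\|_{H^1}^2}{k^2}\qquad\text{for every }y .
$$

*Its total cost is $O\big(kG\chi\log^2(kN)\big)$.*

*Proof.* See Appendix A.6. ∎

The algorithm does not need to know the regularity of the solution.

## 4. Consequences for discretized continuous problems

The comparison point in Theorem 3.3 is arbitrary. It may be a discrete minimizer, or the vector of samples of a continuous solution. The two need not coincide.

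**Corollary 4.1 (Lipschitz Solutions).** *Assume (A1)–(A3), and let $y$ satisfy $\|y\|\le L_f$ and $|y[i]-y[i']|\le L_fh$ for all $i\sim i'$. Then Algorithm 3, with $x^0=0$ and*

$$
k=\Big\lceil\mu^{-1/2}+hL_f\sqrt{(d+1)\Lambda/\epsilon}\,\Big\rceil,
$$

*returns $x$ with $F(x)\le F(y)+\epsilon$.*

*Proof.* We have $\|y\|_{H^1}^2\le(d+1)L_f^2$. Apply Theorem 3.3. ∎

For a quadratic and $\epsilon=\Lambda L_f^2h^2$, this gives $k=O(1)$, whereas (1.1) asks for order $1/h$ steps. Weaker regularity still helps. Samples of a $\beta$-Hölder function have $h\|y\|_{H^1}=O(h^\beta)$. Cell averages of a bounded function of bounded variation have $h\|y\|_{H^1}=O(h^{1/2})$.

The next result supplies a grid-independent contraction of the kind assumed in [18], measured in the $H^1$ norm. It applies to nonquadratic objectives and to systems.

**Corollary 4.2 (Grid-Independent Linear Convergence).** *Assume (A2). Let $\mathcal L$ be $L$-smooth and $\mu L$-strongly convex with respect to $\|\cdot\|_{H^1}$, with gradients that cost $O(N)$. There is an update $U$ such that*

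$$
\|U(x)-x^*\|_{H^1}\le\tfrac12\|x-x^*\|_{H^1}\qquad\text{for all }x .
$$

*It costs $O\big(\mu^{-1/2}N\chi\log^2(N/\mu)\big)$, where $\chi=\log N$ for $d\ge2$ and $\chi=N^{o(1)}$ for $d=1$.*

*Proof.* Define $Q$ by $\langle Qz,z\rangle=L\|z\|_{H^1}^2$. This is a nearest-neighbour stencil, so (A1) and (A3) hold with $\Lambda=(4d+1)L/h^2$, $G=O(N)$ and $\gamma=d$. Strong convexity and Theorem 3.3, started from $x$, give

$$
\tfrac{\mu L}2\|U(x)-x^*\|_{H^1}^2\le(4d+1)L\|x-x^*\|_{H^1}^2/k^2 .
$$

Take $k=\lceil\sqrt{8(4d+1)/\mu}\,\rceil$. ∎

**Remark 4.3 (Probability Densities).** Let $n=1$, and let $\bar x$ denote the mean of $x$. On the simplex $\{x\ge0,\ \bar x=1\}$, a least-squares objective with regularization weight $\eta\ge0$ agrees with the quadratic form

$$
\varphi(x)=|Ax-\bar xy|^2+\eta h^{-2}[x]^2 .
$$

Let $\varphi^*$ be its minimum on the simplex. Following the least-distance reduction in [14], minimize $\Phi(x)=\varphi(x)+(\bar x-1)^2$ over $x\ge0$.

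For $z$ in the simplex, $\min_{t\ge0}\Phi(tz)=1-1/(1+\varphi(z))$. The minimizers of $\Phi$ are therefore those of $\varphi$ divided by $1+\varphi^*$. If $x$ has gap $\epsilon\le1/(2+2\varphi^*)$ for $\Phi$, the same formula gives $x\ne0$ and

$$
\varphi(x/\bar x)-\varphi^*\le2(1+\varphi^*)^2\epsilon .
$$

For fixed $\eta>0$ and bounded data, the Poincaré inequality shows that $\Phi$ satisfies the curvature assumptions of Corollary 4.2 uniformly in $h$. This covers the density recovery example of [18] on our grid.

**Corollary 4.4 (Linear Programs).** *Let $A$ be a bounded-width stencil, a periodic convolution or a dense $N\times N$ matrix, with $\|A\|,\|b\|,\|c\|\le1$. Suppose that $\min\{\langle c,x\rangle\mid Ax=b,\ x\ge0\}$ has a primal–dual solution $z^*=(x^*,y^*,w^*)$, where $w^*$ is the dual slack. For every integer $k\ge1$, one can compute $x\ge0$, $w\ge0$ and $y$ with*

$$
\|Ax-b\|^2+\|A^*y+w-c\|^2+\big(\langle c,x\rangle-\langle b,y\rangle\big)^2\le 8h^2\|z^*\|_{H^1}^2/k^2 .
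$$

*The cost is that of Theorem 3.3, with $\gamma=d$ and $G=O(N)$, $O(N\log N)$ or $O(N^2)$, respectively.*

*Proof.* Half the left side is a convex quadratic in $n=3$ components. It vanishes at $z^*$, and its Hessian has norm at most $4$. In the first two cases, the Hessian is a block stencil or block convolution plus a rank-one term. In the third, it is the Gram operator of $O(N)$ dense measurements. Apply Theorem 3.3. ∎

## 5. Cost comparison with single-scale and one-way approaches

We now show that the cost in Corollary 4.1 cannot be substantially reduced, and that reaching it requires returning to coarse grids.

**Cost model.** Let $\mathcal F$ be the class of problems with $n=1$, $R=0$ and $\mathcal L(x)=\frac12\langle Qx,x\rangle-\langle b,x\rangle$, where $0\preceq Q\preceq I$, that have a minimizer satisfying

$$
\|x^*\|\le1,\qquad |x^*[i]-x^*[i']|\le h\quad\text{for all }i\sim i' .
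$$

An algorithm is deterministic and knows $b$. It learns about $Q$ only through products $P^HQv$ with $v\in V^H$. Such a product costs $H^{-\gamma}$, where $\gamma\ge d$, and all other computation is free.

A *fine* product has $H=h$ and costs $G=h^{-\gamma}$. The other products are *coarse*. An algorithm is *single-scale* if it uses only fine products. It is *one-way* if it uses no coarse product after its first fine product.

**Theorem 5.1 (Lower Bounds).** *Put $\ell=(\log N)^{3/2}$. There is $c=c(d,\gamma)>0$ such that the following worst-case bounds hold on $\mathcal F$ for all sufficiently large $N$.*

1. *Any algorithm that guarantees a gap of at most $h^2/k^2$ needs at least $\lfloor c\min\{k,N\}/\ell\rfloor$ fine products.*
2. *Any single-scale algorithm that guarantees a gap of at most $ch^2$ costs at least $c\,G\,N^{1/(d+1)}/\ell$.*
3. *Any one-way algorithm that guarantees a gap of at most $ch^2$ costs at least $c\,G\,N^{1/(d+\gamma+1)}/\ell$.*

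*Proof.* See Appendix A.7. ∎

For $1\le k\le N$, Corollary 4.1 matches the first bound up to $\chi$ and logarithmic factors. It reaches the accuracy in the other two bounds at cost $O(G\chi\log^2N)$.

The obstruction to a single pass is that a small fine-scale feature can call for a large correction in smooth, badly conditioned directions. A one-way method discovers this only after it has left the grids on which the correction is cheap.

## 6. Conclusion

For convex quadratics with coordinatewise convex terms and cheap coarse products, a Lipschitz solution is enough to make multiscale optimization polynomially cheaper than single-scale optimization in the worst case. No linear convergence assumption is needed, and the resulting cost is nearly optimal in the deterministic product model.

The compression lemma is one-dimensional, so the analysis does not cover constraints that couple several entries in a cell, such as semidefinite constraints. It also does not cover nonsmooth terms that couple cells, such as total variation. Whether (1.2) holds at comparable cost in those cases is left open.

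## Appendix A. Proofs

### A.1. Proof of Lemma 2.1 (Comparison of scales)

For $x\in V_s$, put $u=P_{s+1}x$ and $w=D_sx$. The definition of $W_s$ gives

$$
\langle W_sx,x\rangle=\theta\|w\|^2+\theta\langle W_{s+1}u,u\rangle,
$$

with $W_{S+1}=0$. Since $0\preceq Q\preceq I$, we also have

$$
\langle Qx,x\rangle\le2\langle Qu,u\rangle+2\|w\|^2,\qquad
\langle Qu,u\rangle\le2\langle Qx,x\rangle+2\|w\|^2 .
$$

The first inequality yields $B_s\preceq2B_{s+1}+3D_s\preceq M_s$. The second yields

$$
\tfrac13\langle M_sx,x\rangle\le2\langle Qx,x\rangle+3\|w\|^2+\langle W_{s+1}u,u\rangle\le\tfrac3\theta\langle B_sx,x\rangle .
$$

A cubical grid graph with $p\ge2$ vertices per side has spectral gap $4\sin^2(\pi/(2p))\ge p^{-2}$. Apply this within each cell of scale $r+1$, where $p\le\rho^r$. For $r<S$ we obtain

$$
\|D_ry\|^2\le\|y-P_{r+1}y\|^2\le\rho^{2r}[y]^2 .
$$

Also $\theta^S\|D_Sy\|^2\le h^2\|y\|^2$, because $\rho^{S-1}h\ge1$ and $\alpha\ge1$. Summing with the weights $\theta^r$ proves the bound on $W_1$. ∎

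### A.2. Proof of Lemma 2.2 (Compression)

Write $\Delta=F_s(x)-F_s(z)$ and $\Gamma=F_s(z)-\min F_s$. Since $B_s\preceq2I$, the proximal gradient step gives $\Delta\ge\|x-z\|^2$. Also $e=(2I-B_s)(x-z)$, so

$$
\|e\|^2\le4\Delta . \tag{A.1}
$$

Each $f_j$ is convex and nonnegative, with $f_j(0)=0$. Define

$$
\Psi(w)=F_s(z+w)-F_s(z)=\tfrac12\langle B_sw,w\rangle+\langle e,w\rangle+N_s^{-1}\sum_jf_j(w_j).
$$

Convexity gives $\Psi\le\tilde\Psi$. Let $w^*$ minimize $\Psi$, so that $\Psi(w^*)=-\Gamma\le0$. From $B_s\succeq\lambda I$ we get

$$
\|w^*\|\le2\|e\|/\lambda,\qquad |w_j^*|\le\sqrt N\|w^*\|\le2^J\delta .
$$

Obtain $w^\circ$ from $w^*$ by setting to zero every entry of modulus less than $\delta$. This increases no $f_j$, and $\|w^\circ-w^*\|\le\sqrt n\,\delta$. Since $\|B_sw^*+e\|\le5\|e\|/\lambda$, inequality (A.1) gives

$$
\Psi(w^\circ)\le-\Gamma+\frac{5\|e\|}\lambda\sqrt n\,\delta+n\delta^2\le-\Gamma+\tfrac14\|e\|^2\le-\Gamma+\Delta .
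$$

Let $t=w_j^\circ\ne0$. Because $\delta\le|t|\le2^J\delta$, there is an interpolation point between $t/2$ and $t$. At every interpolation point $t'$ between $0$ and $t$, convexity gives $f_j(t')\le(t'/t)f_j(t)$. Hence $\tilde f_j(t/2)\le f_j(t)/2$. It follows that

$$
\min\tilde\Psi\le\tilde\Psi(w^\circ/2)\le\tfrac12\Psi(w^\circ)\le\tfrac12(\Delta-\Gamma).
$$

The gap of $z+w$ is therefore at most $\Gamma+\frac14(\Delta-\Gamma)\le\frac34(\Gamma+\Delta)$. The gap of $x$ is $\Gamma+\Delta$. ∎

### A.3. Proof of Lemma 2.3 (Coarse constraint)

The minimization in (2.1) separates over coarse cells and components. Its objective is jointly convex and is continuous for $w$ in the nonempty compact set $\operatorname{dom}\tilde R$. Thus $\overline R$ is closed, proper, convex and separable.

For $v\in V_{s+1}$, orthogonality gives

$$
\|w-P_{s+1}w\|^2+\|P_{s+1}w-v\|^2=\|w-v\|^2 .
$$

Minimizing $\overline R(u)+\frac12\|u-v\|^2$ is therefore equivalent to minimizing $\frac12\|w-v\|^2-\langle g,w\rangle+\frac13\tilde R(w)$ and taking $u=P_{s+1}w$. This proves the proximal identity. It also shows that $\operatorname{prox}_{\tilde R/3}(v+g)$ is the lift of $\operatorname{prox}_{\overline R}(v)$.

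Each scalar map $\operatorname{prox}_{\tilde f_j/3}$ is continuous, nondecreasing and piecewise linear, with $O(J)$ breakpoints. For large $|v|$ it takes the endpoints of $\operatorname{dom}\tilde f_j$. A scalar component $\pi$ of $\operatorname{prox}_{\overline R}$ is an average of at most $\rho^d$ translates of such maps. Merging their sorted breakpoints constructs all the maps $\pi$ in $O(N_sJ\log\rho)$ operations. Together they have $O(N_sJ)$ pieces.

The corresponding scalar term $\bar r$ of $\overline R$ has the polygonal subdifferential graph

$$
\{(\pi(v),\,v-\pi(v))\mid v\in\mathbb R\}.
$$

Intersecting this graph with a line evaluates a proximal map. Integrating along it gives the differences of values needed for compression. Finally, the range of $\pi$ is all of $\operatorname{dom}\bar r$, so a lift is found by solving $\pi(v)=u_j$ in each coordinate. Each task takes one sweep through the pieces. ∎

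### A.4. Proof of Lemma 3.1 (Inexact acceleration)

In this proof all norms are $M$-norms, and $F=\phi+R$. Translate so that the minimizer is $0$ and $F(0)=0$. Then $F(x)\ge\frac{\tau^2}2\|x\|^2$, and

$$
F(z)\le m_y(z)\le F(z)+\tfrac{1-\tau^2}2\|z-y\|^2 .
$$

Consider one step, and put $\mathcal E=F(x)+\frac{\tau^2}2\|v\|^2$. For $z=(1-\tau)x$, strong convexity gives

$$
F(z)\le(1-\tau)F(x)-\tfrac{\tau^3(1-\tau)}2\|x\|^2 .
$$

Moreover $z-y=-\tau(\tau x+v)/(1+\tau)$, so

$$
\|z-y\|^2\le\frac{\tau^2}{1+\tau}\big(\tau\|x\|^2+\|v\|^2\big).
$$

These inequalities imply $m_y(z)\le(1-\tau)\mathcal E$.

Let $\hat x$ minimize $m_y$, and put $\epsilon=m_y(x^+)-m_y(\hat x)$. Since $m_y\ge0$ and $\|x-y\|\le\tau\|x-v\|$,

$$
m_y(x)-m_y(\hat x)\le F(x)+\tau^2\|x\|^2+\tau^2\|v\|^2\le3\mathcal E .
$$

Thus $\epsilon\le\tau^2\mathcal E/16$. The model is $1$-strongly convex, so $\|x^+-\hat x\|^2\le2\epsilon$. With $a=\tau/4$, Young's inequality gives

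$$
m_y(z)\ge m_y(\hat x)+\tfrac12\|z-\hat x\|^2\ge F(x^+)+\tfrac{1-a}2\|z-x^+\|^2-\epsilon/a .
$$

The updated vector $v^+$ satisfies $x^+-z=\tau v^+$. Hence

$$
(1-\tau/4)\mathcal E^+\le(1-3\tau/4)\mathcal E,\qquad\text{and so}\qquad \mathcal E^+\le(1-\tau/2)\mathcal E .
$$

Initially $\mathcal E\le2F(x)$, and $(1-\tau/2)^{\lceil3/\tau\rceil}<1/4$. The final gap is therefore at most half the initial gap. ∎

### A.5. Proof of Theorem 3.2 (Cycle contraction and cost)

*Contraction.* We use downward induction on $s$. At $s=S$, each model is minimized exactly.

Let $s<S$. By (2.1) and (2.2), the gap of $P_{s+1}w$ in (2.3) is at most the gap of $w$ for $m_y/3$, with equality when $w$ is a lift. By induction, $T(\tau)$ coarse cycles therefore meet the accuracy requirement of Algorithm 1.

In both cases, Lemmas 2.1 and 3.1 show that the gap for $\tilde\Psi$ is halved. Since $\tilde\Psi(0)=0$, this means $\tilde\Psi(w)\le\frac12\min\tilde\Psi$. Lemma 2.2 gives the factor $3/4$.

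*Choice of $\rho$.* A cycle calls at most

$$
\nu=\lceil3/\tau\rceil T(\tau)=O(\rho^\alpha\log\rho)
$$

cycles on the next scale. If $\gamma>1$, then $\alpha<\gamma$, and we choose a constant $\rho$ with $\nu\le\rho^\gamma/2$. If $\gamma=1$, we take the least power of two with $\log\rho\ge\sqrt{\log N\log\log N}$.

Since $\rho^{S-2}h<1$, we have $1/\lambda\le(\rho^2/h)^{2\alpha}$. In both cases, $\log(1/\lambda)$ and $J$ are $O(\log N)$.

*Cost.* Put $G_s=G(h/h_s)^\gamma$, so that $N_s\le G_s\le G\rho^{-\gamma(s-2)}$. Multiplication by $W_s$ takes $O(N_s)$ operations by successive averaging. We charge the following work to a cycle at scale $s$:

- $O(1/\tau)$ products with $B_s$ and $B_{s+1}$;
- $O(1/\tau)$ constructions of $\overline R$ and lifts;
- the $O(N_sJ)$ operations that each of its subcycles spends on the proximal step and compression;
- at $s=1$, the $O(NJ)$ evaluations allowed by (A2).

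By Lemma 2.3, the total charge is $O(\nu G_s\log N)$. A cycle at scale $1$ therefore costs

$$
O\Big(\nu\rho^\gamma G\log N\sum_{s=1}^S(\nu/\rho^\gamma)^{s-1}\Big).
$$

For $\gamma>1$, this is $O(G\log N)$. For $\gamma=1$, we have $\nu/\rho=O(\log\rho)$ and $S\le2+\log N/\log\rho$. The cost is then $G\exp\big(O(\sqrt{\log N\log\log N})\big)$. ∎

### A.6. Proof of Theorem 3.3 (Multiscale error bound)

Normalize $\Lambda=1$ and $x^0=0$. Since $K\ge\mu^{-1/2}\ge1$,

$$
K^{-2}B_1\preceq\mu Q+K^{-2}W_1,\qquad Q+K^{-2}W_1\preceq B_1\preceq2I .
$$

By (A1), the smooth part of $F^K$ satisfies the hypothesis of Lemma 3.1 with $M=B_1$ and $\tau=1/K$. By Theorem 3.2, each run of Algorithm 1 halves its gap.

The point $x'$ from step 2 minimizes a model that lies between $F^K$ and $F^K+\|\cdot\|^2$. Hence $F^K(x')\le F^K(y)+\|y\|^2$ for every $y$. Put $\sigma=\lambda/(2K^2)$. The output $x$ satisfies

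$$
\begin{aligned}
F(x)\le F^K(x)&\le(1-\sigma)\min F^K+\sigma F^K(x')\\
&\le F^K(y)+\sigma\|y\|^2\\
&\le F(y)+\langle W_1y,y\rangle/K^2,
\end{aligned}
$$

where the last step uses $W_1\succeq\lambda I$. Lemma 2.1 and $K^2\ge C_0k^2$ give the error bound.

The algorithm uses $O(K\log^2(KN))$ cycles at scale $1$ and gradient evaluations. If $\gamma>1$, then $C_0=O(1)$. If $\gamma=1$, then $C_0=S=O(\log N)$, which is absorbed by enlarging the constant in $\chi$. Theorem 3.2 gives the cost. ∎

### A.7. Proof of Theorem 5.1 (Lower bounds)

We may assume that an algorithm stops before exceeding its budget, whatever answers it receives. All three bounds follow from one construction.

**Lemma A.1 (Hidden Chain).** *Let $E$ be a subspace of dimension $n_0$, and let $\omega\ge h$ satisfy*

$$
|u[i]-u[i']|\le\omega\sqrt{n_0}\,\|u\|\qquad(u\in E,\ i\sim i').
$$

*Let $1\le m\le n_0/8$ be an integer, and consider an algorithm that makes fewer than $m$ fine products. Suppose that, when its coarse products are answered by zero, all its coarse query vectors are orthogonal to a subspace $E'\subseteq E$ of dimension at least $n_0/2$ that is determined before its first fine product. Then its gap on some problem in $\mathcal F$ is at least*

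$$
c_1h^2/(1+\omega m\ell)^2,
$$

*where $c_1>0$ depends only on $d$.*

*Proof.* Let $u_0$ alternate between $1$ and $-1$ in the first grid direction. It is a unit vector orthogonal to every coarse space. Set

$$
g_j=\sqrt{j+1}\,\log_2(j+2),\qquad a=\frac h{C_1(1+\omega m\ell)},
$$

where $C_1$ will be a large constant. For orthonormal vectors $u_0,\dots,u_m$, write $z_j=\langle u_j,x\rangle$ and define

$$
\mathcal L(x)=\frac18\Big[(z_0-a)^2+\sum_{j=1}^m\Big(\frac{g_{j-1}}{g_j}z_j-z_{j-1}\Big)^2\Big].
$$

The bidiagonal matrix in this expression has norm at most $2$, so $0\preceq Q\preceq I$. Up to an additive constant, $\mathcal L$ has the required form with $b=au_0/4$. Its minimum is $0$, attained at $x^*=a\sum_{j=0}^mg_ju_j$.

*The answers.* Answer coarse products by zero. Let $v_1,\dots,v_{m-1}$ be the fine query vectors, padded with zeros if necessary, and let $v_m$ be the output. After $v_j$ is presented, choose $u_j$ uniformly from the unit sphere of

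$$
E'\cap\{u_0,\dots,u_{j-1},v_1,\dots,v_j\}^\perp .
$$

This space has dimension at least $n_0/2-2m\ge n_0/4$.

The operator $Q$ is tridiagonal in $u_0,\dots,u_m$ and vanishes on their orthogonal complement. Since $v_j$ is orthogonal to $u_j,\dots,u_m$, the answer $Qv_j$ depends only on vectors already chosen. The zero answers to coarse products are also correct.

*The gap.* The output has $z_m=0$. Since $g_0=1$,

$$
a=(a-z_0)+\sum_{j=1}^m\Big(\frac{z_{j-1}}{g_{j-1}}-\frac{z_j}{g_j}\Big).
$$

The Cauchy–Schwarz inequality gives $a^2\le8\mathcal L(v_m)\big(1+\sum_{j\ge0}g_j^{-2}\big)$. The series converges, so the gap is at least a constant times $a^2$.

*The Lipschitz bound.* Let $\psi$ be one of the at most $2dN$ functionals $u\mapsto\pm(u[i]-u[i'])$. For $u$ uniform on the unit sphere of a $p$-dimensional space on which $\psi$ has norm at most $\kappa$, the standard spherical moment bound is $\mathbb E\exp(t\psi(u))\le\exp(t^2\kappa^2/(2p))$. Apply it conditionally at each step, with $\kappa=\omega\sqrt{n_0}$ and $p\ge n_0/4$. This gives

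$$
\mathbb E\exp\Big(t\sum_{j=1}^mg_j\psi(u_j)\Big)\le\exp\Big(2t^2\omega^2\sum_{j=1}^mg_j^2\Big).
$$

We have $\sum_{j=0}^mg_j^2=O(m^2\log^2N)$. By a union bound, some outcome satisfies $\sum_{j=1}^mg_j\psi(u_j)\le C\omega m\ell$ for every $\psi$.

For that outcome, neighbouring entries of $x^*$ differ by at most $a(2+C\omega m\ell)$, and $\|x^*\|\le Cam\log N$. Since $\omega\ge h$, a sufficiently large $C_1$ makes these quantities at most $h$ and $1$, respectively. The problem then belongs to $\mathcal F$. ∎

*Part 1.* Take $E=E'=(V^{2h})^\perp$. Its dimension is at least $N/2$, so $\omega=3$ is admissible. Put $m=\lfloor c\min\{k,N\}/\ell\rfloor$. If $m\ge1$ and $c$ is small, Lemma A.1 shows that fewer than $m$ fine products can leave a gap greater than $h^2/k^2$.

*Parts 2 and 3.* Put $\zeta=1/(d+1)$ in part 2 and $\zeta=(\gamma+1)/(d+\gamma+1)$ in part 3. Let $\kappa=\lceil h^{-\zeta}\rceil$, and let $E$ be spanned by the functions

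$$
\prod_{l=1}^d\cos(\pi p_lt_l),\qquad p_l\in\{0,\dots,\kappa-1\},
$$

sampled at cell centres. These $n_0=\kappa^d$ vectors are orthogonal. After normalization, their neighbouring entries differ by at most $\omega=2^{d/2}\pi\kappa h$. By Cauchy–Schwarz, this $\omega$ is admissible.

Take $m=\lfloor1/(\kappa h\ell)\rfloor$. For large $N$ we have $1\le m\le n_0/8$ and $\omega m\ell=O(1)$. Whenever Lemma A.1 applies, it gives a gap greater than $ch^2$, provided $c$ is small.

For a single-scale algorithm, take $E'=E$. At least $m$ fine products are then needed, and $m$ has order $N^{1/(d+1)}/\ell$. This proves part 2.

For a one-way algorithm, suppose that the cost is less than

$$
\min\big\{mG,\ (n_0/4)(\kappa/4)^\gamma\big\}. \tag{A.2}
$$

The coarse query vectors with $H\ge4/\kappa$ lie in a common space of dimension at most $(\kappa/4)^d\le n_0/4$. Each remaining coarse product costs more than $(\kappa/4)^\gamma$, so there are fewer than $n_0/4$ of them.

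All coarse products precede the first fine product. We may therefore take $E'$ to be the subspace of $E$ orthogonal to their query vectors. Lemma A.1 shows that the algorithm fails to guarantee a gap of $ch^2$.

Finally, $m$ has order $N^{1/(d+\gamma+1)}/\ell$, and $\kappa^{d+\gamma}\ge GN^{1/(d+\gamma+1)}$. Substituting these bounds in (A.2) proves part 3. ∎
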